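# The limits of fast online ranking with smooth fairness objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system that shares exposure fairly optimizes an objective that depends on how often each user visits, and it has to learn these activities while it ranks. Usunier, Do and Dohmatob proved that their online Frank-Wolfe algorithm, OFFR, has regret $O(1/\sqrt t)$ for this task, and left lower bounds open.

We characterize the minimax regret of *each* objective that is concave in the exposures and has a Lipschitz gradient jointly in exposures and activities. The users and items are fixed, and the activities range over a compact convex set of positive vectors with non-empty interior. Up to instance-dependent constant factors and an additive $1/t$, the minimax regret for a known horizon $t$ is the largest second difference, at scale $1/\sqrt t$, of the optimal value as a function of the activities. It is $O(1/t)$ for two-sided fairness and quality-weighted exposure. It can be $\Theta(1/\sqrt t)$ for balanced exposure, and every exponent in between occurs for some objective.

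Away from the boundary of the activity set, OFFR achieves this rate within a factor $O(\ln^2 t)$ on every such objective, without tuning. The factor is exact: on one objective with two users and four items, the worst-case regret of OFFR is $\Theta(\ln^2 t/t)$, while $O(1/t)$ is achievable.

**Keywords:** fairness of exposure, online ranking, Frank-Wolfe, lower bounds

## 1 Introduction

Rankings determine how the attention of users is divided among items. Fairness of exposure asks that this division be part of the objective, alongside user utility. The exposure of an item depends on how often each user requests recommendations, and these frequencies are not known in advance. An online system therefore optimizes a function that it is still estimating, and it cannot withdraw a ranking once it has been shown.

Usunier, Do and Dohmatob [1] proposed OFFR for this problem. At each request, OFFR sorts the items by the gradient of the objective, evaluated at the empirical user frequencies. They proved a regret bound of $O(1/\sqrt t)$ for three fairness objectives. They expected this bound to be unimprovable because the algorithm has random step sizes, and left lower bounds to future work. Two questions follow. What is the best regret for a given objective? And how much is lost by using a rule as simple as OFFR?

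In this paper, we answer both questions for objectives that are concave in the exposures and jointly smooth in exposures and activities. We study the dependence on $t$ for a fixed instance, with activities bounded away from zero. Let $V(w)$ be the optimal value under activities $w$, and let
$$\rho_t=\frac1t+\sup_{w,\ \|u\|\le 1/\sqrt t}\big[V(w+u)+V(w-u)-2V(w)\big],$$
where $w\pm u$ range over the admissible activities. Our results are the following.

1. Up to constant factors and an additive $1/t$, the minimax regret is $\rho_t$ (Theorem 1). The upper bound uses an algorithm that knows the horizon and solves the full ranking problem repeatedly.
2. For activities away from the boundary of the admissible set, OFFR has regret $O(\rho_t\ln^2t)$. The logarithms disappear when $\rho_t$ is of order $t^{-\gamma}$ with $\gamma<1$ (Theorem 2).
3. The factor $\ln^2t$ cannot be reduced, even for one fixed objective with two users and four items (Theorem 6).

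Earlier logarithmic rates for Frank-Wolfe methods concern a known function of a running average [4, 5]. In that setting $V$ is concave, so the supremum above is zero. Criteria that normalize exposure by the activity of a group behave differently, because $V$ can have a convex kink. We show that this happens for the balanced exposure criterion introduced in [1]. The rate $1/\sqrt t$ of [1] is therefore optimal for that criterion, among all algorithms. Its cause is the uncertainty about the objective, and random step sizes alone do not produce it.

Section 2 describes the framework. Section 3 states the general results, and Section 4 applies them to the objectives of [1]. Section 5 constructs the objective on which OFFR loses $\ln^2t$. Related work and limitations are discussed in Sections 6 and 7. The appendices contain all proofs.

## 2 Fairness of exposure with unknown activities

**Notation.** $\|\cdot\|$ is the Euclidean norm. Balls and interiors of sets of activities are taken within the hyperplane $\sum_iw_i=1$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the instance, including the numbers of users and rankings, but never on time or on the true activities.

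### 2.1 Recommendation framework

We use the model of [1]. There are $n\ge2$ users and $m$ items. A top-$k$ ranking gives exposure $b_r\in[0,1]$ to the item at rank $r$, where $b_1\ge\dots\ge b_k$, and no exposure to the other items. Let $\mathcal E\subset[0,1]^m$ be the finite set of resulting exposure vectors, and let $\Pi=\mathrm{conv}(\mathcal E)^n$.

At each step $\tau$, a user is drawn independently from an unknown distribution $w$, and the algorithm shows this user some $e\in\mathcal E$. After $\tau$ steps, $c_i^{(\tau)}$ is the number of visits of user $i$, and $\hat w^{(\tau)}=c^{(\tau)}/\tau$. The row $\pi_i^{(\tau)}$ of $\pi^{(\tau)}\in\Pi$ is the average of the vectors shown to user $i$. It is a fixed arbitrary point of $\mathrm{conv}(\mathcal E)$ before the first visit.

For an objective $f_w(\pi)$, define the optimal value, the loss and the regret by
$$V(w)=\max_{\pi\in\Pi}f_w(\pi),\qquad r_w(\pi)=V(w)-f_w(\pi),\qquad R^{(t)}(w)=\mathbb E_w\big[r_w(\pi^{(t)})\big].$$

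**Assumptions.** Throughout the paper:

- $w$ belongs to a compact convex set $W$ of probability vectors with non-empty interior, and $w_{\min}=\min_{w\in W}\min_iw_i>0$.
- For each $w\in W$, the function $f_w$ is concave on $\Pi$.
- The map $(w,\pi)\mapsto f_w(\pi)$ is differentiable near $W\times\Pi$, and its gradient is $L$-Lipschitz on $W\times\Pi$.

The last assumption replaces the conditions of [1] on partial gradients and their estimates. Unlike those conditions, it also constrains the derivative in $w$.

The minimax regret is $R_*^{(t)}(W)=\inf\sup_{w\in W}R^{(t)}(w)$. The infimum is over all online algorithms, possibly randomized, that know $f$, $W$ and $t$.

### 2.2 Fairness objectives

Let $\mu_i\in[0,1]^m$ be the known item values of user $i$, and let $v=\sum_iw_i\pi_i$ be the vector of item exposures. For $\beta,\eta>0$, the three objectives of [1] satisfy our assumptions.

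**Two-sided fairness** [2]. Let $\psi_\alpha(x)=\mathrm{sign}(\alpha)(\eta+x)^\alpha$ for $\alpha\ne0$, and $\psi_0(x)=\ln(\eta+x)$. For $\alpha_1,\alpha_2<1$,
$$f_w(\pi)=\sum_iw_i\psi_{\alpha_1}(\langle\mu_i,\pi_i\rangle)+\frac\beta m\sum_j\psi_{\alpha_2}(v_j).$$

**Quality-weighted exposure.** Let $q(w)=\sum_iw_i\mu_i$, and let $q_{\rm avg}(w)$ be the mean of its entries. Then
$$f_w(\pi)=\sum_iw_i\langle\mu_i,\pi_i\rangle-\beta\sqrt{\eta+\tfrac1m\big\|q_{\rm avg}(w)v-\|b\|_1q(w)\big\|^2}.$$

**Balanced exposure to user groups.** For each group $s$ of users, let $v_{j|s}=\sum_{i\in s}w_i\pi_{ij}/\sum_{i\in s}w_i$. Let $v_{j|\rm avg}$ be its mean over groups. Then
$$f_w(\pi)=\sum_iw_i\langle\mu_i,\pi_i\rangle-\frac\beta m\sum_j\sqrt{\eta+\sum_s(v_{j|s}-v_{j|\rm avg})^2}.$$

## 3 Optimal online ranking

### 3.1 The minimax regret

Define
$$\omega(\delta)=\sup\big\{V(w+u)+V(w-u)-2V(w):\ w\pm u\in W,\ \|u\|\le\delta\big\},\qquad \rho_t=\omega\Big(\frac1{\sqrt t}\Big)+\frac1t.$$
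There is no absolute value in this definition, so $\omega=0$ when $V$ is concave. Since $V$ is Lipschitz, we always have $1/t\le\rho_t\le C/\sqrt t$.

**Theorem 1 (Minimax regret).** *Under the assumptions of Section 2.1, for all $t\ge1$,*
$$c\,\rho_t\ \le\ R_*^{(t)}(W)+\frac1t\ \le\ C\rho_t.$$
*The lower bound also holds for procedures that see all $t$ users before choosing $\pi\in\Pi$.*

The additive $1/t$ is the order of the weight of a single ranking. Above this level, having to rank online costs only a constant factor.

The upper bound is attained by Algorithm 1. A *mixture* $p=(p_{ie})$ gives each user $i$ a distribution over $\mathcal E$. We evaluate $f_w$ and $r_w$ on a mixture through its mean exposures. Fix an interior point $w^c$ of $W$ and write $w[s]=(1-s)w+sw^c$. The algorithm uses the estimate
$$\tilde w_\tau=\big(\mathrm{proj}_W\hat w^{(\tau)}\big)[\tau^{-1/2}].$$

> **Algorithm 1.** Let $N=|\mathcal E|$ and $T=\lfloor w_{\min}t/(2N)\rfloor$.
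>
> 1. At each step $\tau\le T$, compute a mixture $p^\tau$ maximizing $f_{\tilde w_\tau}$. Show the current user $i$ a vector $e$ with the largest weight $p^\tau_{ie}$.
> 2. Let $y_{ie}$ be the number of times $e$ was shown to $i$ in phase 1. Compute a mixture $\bar p$ maximizing $f_{\tilde w_T}$ subject to $p_{ie}\ge2y_{ie}/(w_{\min}t)$ for all $i,e$.
> 3. At each step $\tau>T$, show the current user $i$ a vector $e$ that maximizes $c_i^{(\tau)}\bar p_{ie}$ minus the number of earlier times $e$ was shown to $i$.

Summing the losses of the early estimates would give $\frac1t\sum_\tau\rho_\tau$, which can be as large as $\rho_t\ln t$. Showing only the heaviest ranking avoids this sum. Each ranking has a fixed cost of being given a large weight, and it stops being shown once the estimates are accurate enough to reveal that cost. The proof is in Appendix B.

### 3.2 The regret of OFFR

At step $\tau+1$, OFFR shows the current user $i$ a vector
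$$e\in\operatorname*{argmax}_{e'\in\mathcal E}\ \Big\langle\frac1{\hat w_i^{(\tau)}}\nabla_{\pi_i}f_{\hat w^{(\tau)}}(\pi^{(\tau)}),\,e'\Big\rangle,\tag{1}$$
which is found by one top-$k$ sort. Our results hold for any tie-breaking rule and any behavior when $\hat w^{(\tau)}\notin W$.

We analyze rule (1) itself. The implementations printed in [1] contain two apparent misprints: a step $1/t$ in place of $1/c_i^{(t)}$ in the utility update, and a missing factor $\hat q_{\rm avg}$ in their Algorithm 2. Theorem 2 tolerates errors of $O(1/\tau)$ in the scores, which covers the modified group count in their Algorithm 3.

**Theorem 2 (OFFR is nearly optimal on each objective).** *Under the assumptions of Section 2.1, let $W_0$ be a compact subset of the interior of $W$. For all $t\ge1$, the regret of OFFR satisfies*
$$\sup_{w\in W_0}R^{(t)}(w)\ \le\ C\rho_t\ln^2(et).$$
*If $\omega(\delta)=O(\delta^a)$ for some $a\in[1,2)$, then $\sup_{w\in W_0}R^{(t)}(w)\le Ct^{-a/2}$.*

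The set $W_0$ is needed because OFFR does not know $W$. Near the boundary, its estimates leave the region where $f$ is controlled.

Theorem 2 also covers OFFR with exact gradients. Apply it to the objective that equals the true $f_w$ whatever its first argument, for which $V$ is constant. The regret is then $O(\ln^2t/t)$, although the step sizes are still random.

Appendix C gives the proof, which has two ingredients. First, the Frank-Wolfe gap of each user is non-negative, so a random step size causes only a *relative* error in the progress. Second, an exposure matrix cannot look much better under $\hat w$ than under $w$, unless $V$ bends upward further along the line from $w$ through $\hat w$.

## 4 Applications to fairness objectives

By Theorems 1 and 2, it remains to study the deterministic function $V$.

**Proposition 3.** *On every instance of two-sided fairness, $\omega=0$. On every instance of quality-weighted exposure, $\omega(\delta)\le C\delta^2$.*

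For balanced exposure, consider two users, each forming a group, and two items. Let $k=1$, $b_1=1$, $\mu_1=(1,0)$ and $\mu_2=(0,1)$. Let $W=\{w:|w_1-\frac12|\le\theta_0\}$ with $0<\theta_0<\frac12$. We call this the *two-group instance*.

**Proposition 4.** *On the two-group instance:*

1. *If $\beta^2\le\eta+\frac12$, then $\rho_t=\Theta(1/t)$.*
2. *If $\beta^2>\eta+\frac12$, then $\rho_t=\Theta(1/\sqrt t)$.*
3. *Let $\beta^2>\eta+\frac12$ and $\kappa>2$, and subtract $|v_{1|\rm avg}-v_{2|\rm avg}|^\kappa$ from the objective. For small enough $\theta_0$, we have $\rho_t=\Theta(t^{-\kappa/(2\kappa-2)})$.*

Below the threshold, at equal activities, each group receives its favorite item. Above it, part of the exposure must be common to both groups, and this part should go to the favorite of the more active group. The system then has to decide whether $w_1>w_2$. It cannot do so reliably when the difference is of order $1/\sqrt t$.

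**Corollary 5.** *As $t\to\infty$, the regrets are as in Table 1. In the last two rows, $W_0$ is a neighborhood of $(\frac12,\frac12)$.*

| Objective | Minimax regret on $W$ | OFFR, worst case on $W_0$ |
|---|---|---|
| Two-sided fairness, any instance | $O(1/t)$ | $O(\ln^2t/t)$ |
| Quality-weighted exposure, any instance | $O(1/t)$ | $O(\ln^2t/t)$ |
| Two groups, $\beta^2\le\eta+\frac12$ | $O(1/t)$ | $O(\ln^2t/t)$ |
| Two groups, $\beta^2>\eta+\frac12$ | $\Theta(t^{-1/2})$ | $\Theta(t^{-1/2})$ |
| Objective of Proposition 4(3) | $\Theta(t^{-\kappa/(2\kappa-2)})$ | $\Theta(t^{-\kappa/(2\kappa-2)})$ |

*Table 1: The analysis of [1] gives $O(1/\sqrt t)$ in every row. The last row realizes every exponent strictly between $1/2$ and $1$.*

The proofs are in Appendix D.

## 5 An objective on which OFFR loses $\ln^2t$

**Theorem 6.** *Let $n=2$, $m=4$, $k=1$ and $b_1=1$. Let $W=\{w:w_1\in[\frac14,\frac34]\}$ and $W_0=\{w:w_1\in[\frac13,\frac23]\}$. There is one objective satisfying the assumptions of Section 2.1 such that, for all large $t$, we have $R_*^{(t)}(W)\le C/t$, while the regret of OFFR satisfies*
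$$c\,\frac{\ln^2t}t\ \le\ \sup_{w\in W_0}R^{(t)}(w)\ \le\ C\,\frac{\ln^2t}t.$$

**Construction.** The objective depends on $\pi$ through
$$z=(x,p,q)=(v_1-v_2,\ v_3,\ v_4).$$
For each $w$, this point ranges over the tetrahedron $\mathcal Z=\{p,q\ge0,\ |x|+p+q\le1\}$, whose vertices correspond to the four items.

Let $c_0>0$ be a small absolute constant, fixed in Appendix E. For $j\ge5$, put
$$\epsilon_j=2^{-j},\qquad A_j=\max(1,c_0j),\qquad\theta_j=\tfrac12+2\epsilon_j,\qquad\vartheta_j=\frac{w_1-\theta_j}{\epsilon_j}.$$
Define a convex penalty and its Moreau envelope by
$$H_j(z)=\max\Big\{2x^2-p,\ \ 2p-q,\ \ 2q-p+\frac{x^2}{A_j}\Big\},\qquad h_j(z)=\min_{\tilde z\in\mathbb R^3}\Big[H_j(\tilde z)+\frac{\|z-\tilde z\|^2}{2\epsilon_j^2}\Big].$$
With $\chi(\vartheta)=\max(0,1-4\vartheta^2)^3$, the objective is
$$f_w(\pi)=\sum_{j\ge5}\epsilon_j^2\,\chi(\vartheta_j)\,\big(\vartheta_jx-h_j(z)\big).\tag{2}$$
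The terms have disjoint supports in $w_1$. For horizon $t$, the hard activity is $w_1=\theta_j$ with $j=\lfloor\frac14\log_2t\rfloor$.

**Mechanism.** When $w_1=\theta_j$, the choice $z=0$ is optimal. An estimation error makes a nonzero $x$ look profitable. The last two pieces of $H_j$ then lead OFFR to put item 3 ahead of item 4 by $x^2/(3A_j)$. When the error vanishes, OFFR removes this lead by showing item 4.

The first piece of $H_j$ limits $x^2$ to about $p$, which keeps $V$ smooth. However, each excursion of the error increases $p$, and so permits a larger $x$ in the next excursion. The cumulative exposures of items 3 and 4 grow by a factor $1+\Omega(1/A_j)$ per excursion, until they cost about $A_j^2/t$. Appendix E shows that enough excursions occur before time $t$.

## 6 Related Work

The closest work is [1], from which we take the model, the objectives and OFFR. Do et al. [3] extend the Frank-Wolfe approach to unknown preferences, with regret of order $1/\sqrt t$ up to logarithms for linear rewards. Their setting includes bandit feedback, whereas preferences are known in our lower bounds. Agrawal and Devanur [7] study the online maximization of a fixed concave function of an average under general stochastic inputs.

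Constant cumulative regret is known for linear allocation problems with finitely many types and a known arrival distribution [8, 9]. The idea of following the heaviest action of a re-solved program, used in phase 1 of Algorithm 1, comes from Vera and Banerjee [9]. Besbes, Kanoria and Kumar [10] obtain a range of polynomial rates from the shape of a distribution with infinitely many types. Our range of rates appears with two users, and comes from the dependence of the objective on their activities.

The lower bound in Theorem 1 uses Le Cam's two-point method [11]. Describing minimax rates by a modulus goes back to Donoho and Liu [12], and was developed for stochastic convex optimization in [13]. Our contribution is to identify the modulus for this problem and to show that it is attained with irrevocable rankings.

**Relationship to Frank-Wolfe algorithms.** Frank-Wolfe with step size $1/t$ has error $O(\ln t/t)$ on a known smooth function [4]. Neely [5] proved the same rate for a known smooth function of a running average with random action sets. Our proof of Theorem 2 starts from the telescoping argument of these works. Neely [6] also proved an $\Omega(\ln t/t)$ lower bound for all algorithms, using a curved and hence infinite action set. Theorem 1 shows that this obstruction is absent from our finite model when the horizon is known. Theorem 6 shows that plugging estimates into the objective can cost Frank-Wolfe a second logarithm, even on a fixed polytope.

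## 7 Conclusion and discussion

For smooth concave objectives, the difficulty of online ranking is governed by how sharply the optimal value bends upward as the activities vary. The $1/\sqrt t$ guarantee of [1] is tight for balanced exposure, and loose by nearly $\sqrt t$ for their other two objectives. OFFR itself leaves less room for improvement: relative to $R_*^{(t)}+1/t$, it loses at most a factor of order $\ln^2t$, and sometimes that much.

These results have limitations. Our constants are not optimized, and the bounds say little when most users have been seen only a few times. Algorithm 1 is a benchmark: it needs the horizon, and its constant grows with the number of rankings. We do not determine the best factor for algorithms that ignore the horizon, nor rates below $1/t$. Finally, the objective of Theorem 6 is built for the purpose, and its hard activity vector depends on $t$. We do not claim that the logarithms in the first three rows of Table 1 are necessary.

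## References

[1] N. Usunier, V. Do, E. Dohmatob. Fast online ranking with fairness of exposure. FAccT 2022. arXiv:2209.13019.

[2] V. Do, S. Corbett-Davies, J. Atif, N. Usunier. Two-sided fairness in rankings via Lorenz dominance. NeurIPS 2021.

[3] V. Do, E. Dohmatob, M. Pirotta, A. Lazaric, N. Usunier. Contextual bandits with concave rewards, and an application to fair ranking. ICLR 2023. arXiv:2210.09957.

[4] R. Freund, P. Grigas. New analysis and results for the Frank-Wolfe method. arXiv:1307.0873.

[5] M. Neely. Optimal convergence and adaptation for utility optimal opportunistic scheduling. arXiv:1710.01342.

[6] M. Neely. A converse result on convergence time for opportunistic wireless scheduling. arXiv:2001.01031.

[7] S. Agrawal, N. Devanur. Fast algorithms for online stochastic convex programming. SODA 2015. arXiv:1410.7596.

[8] A. Arlotto, I. Gurvich. Uniformly bounded regret in the multisecretary problem. Stochastic Systems, 2019.

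[9] A. Vera, S. Banerjee. The Bayesian prophet: a low-regret framework for online decision making. arXiv:1901.05028.

[10] O. Besbes, Y. Kanoria, A. Kumar. Dynamic resource allocation: algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078.

[11] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[12] D. Donoho, R. Liu. Geometrizing rates of convergence, II. Annals of Statistics, 1991.

[13] Y. Zhu, S. Chatterjee, J. Duchi, J. Lafferty. Local minimax complexity of stochastic convex optimization. NeurIPS 2016.

[14] H. Bauschke, P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2017.

## A Preliminary remarks

Write $\bar\omega(\delta)=\omega(\delta)+\delta^2$, so that $\rho_t=\bar\omega(t^{-1/2})$. This function is non-decreasing. By smoothness,
$$|f_{w+u}(\pi)+f_{w-u}(\pi)-2f_w(\pi)|\le L\|u\|^2.$$
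Hence, whenever $w\pm u\in W$,
$$r_{w+u}(\pi)+r_{w-u}(\pi)-2r_w(\pi)\le C\bar\omega(\|u\|).\tag{3}$$

For the true activities $w$, let $u_\tau=\hat w^{(\tau)}-w$ and $Z_\tau=1+\sqrt\tau\|u_\tau\|$. By Hoeffding's inequality, each moment of $Z_\tau$ is bounded uniformly in $\tau$ and $w$.

**Lemma 7.** *For $\lambda,\delta\ge0$, we have $\bar\omega(\lambda\delta)\le(1+\lambda)^2\bar\omega(\delta)$. In particular, $\rho_\tau\le4t\rho_t/\tau$ for $\tau\le t$, and $\mathbb E\,\bar\omega(\|u_\tau\|)\le C\rho_\tau$.*

*Proof.* Write $\Delta_uV(w)=V(w+u)+V(w-u)-2V(w)$. For an integer $\ell\ge1$,
$$\Delta_{\ell u}V(w)=\sum_{|j|<\ell}(\ell-|j|)\,\Delta_uV(w+ju).$$
The weights are positive and sum to $\ell^2$, so $\omega(\ell\delta)\le\ell^2\omega(\delta)$. Take $\ell=1+\lfloor\lambda\rfloor$. The two consequences follow with $\lambda=\sqrt{t/\tau}$ and $\lambda=\sqrt\tau\|u_\tau\|$. ∎

**Lemma 8.** *Let $w\in W$, $s\in(0,1]$ and $w'=w[s]$. For all $w''\in W$ and $\pi\in\Pi$,*
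$$r_{w''}(\pi)\le C\Big(1+\frac{\|w''-w'\|}s\Big)^2\big(r_{w'}(\pi)+\bar\omega(s)\big).$$

*Proof.* Choose $\varrho\in(0,1]$ such that $W$ contains the ball of radius $\varrho$ around $w^c$. By convexity, $W$ contains the ball of radius $\varrho s$ around $w'$.

Let $\ell=1+\lfloor\|w''-w'\|/(\varrho s)\rfloor$ and $u=(w''-w')/\ell$. Then $\|u\|\le\varrho s$, and $w'+ju\in W$ for $-1\le j\le\ell$. Put $a_j=r_{w'+ju}(\pi)$. Since $a_{-1}\ge0$, we have $a_0-a_{-1}\le a_0$. By (3), $a_j-a_{j-1}\le a_0+Cj\bar\omega(s)$ for $1\le j\le\ell$. Summing gives $a_\ell\le(\ell+1)a_0+C\ell^2\bar\omega(s)$. ∎

## B Proof of Theorem 1

### B.1 Lower bound

Let $\delta=\sqrt{w_{\min}/(8t)}$, and take $w^\pm=w\pm u\in W$ with $\|u\|\le\delta$. Smoothness and $f_w\le V(w)$ give, for every $\pi$,
$$r_{w^+}(\pi)+r_{w^-}(\pi)\ge\Delta_uV(w)-L\delta^2.$$
Bounding the Kullback-Leibler divergence of one arrival by its $\chi^2$ divergence, the divergence between the two laws of $t$ arrivals is at most
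$$t\sum_i\frac{(2u_i)^2}{w_i^-}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The same holds for the two laws of the output of any procedure. Both losses are non-negative, so integrating against the minimum of these two laws gives
$$R^{(t)}(w^+)+R^{(t)}(w^-)\ge\tfrac12\big(\Delta_uV(w)-L\delta^2\big).$$
Thus $\omega(\delta)\le4R_*^{(t)}(W)+L\delta^2$. By Lemma 7,
$$\rho_t\le C\bar\omega(\delta)\le C\big(R_*^{(t)}(W)+1/t\big).$$

### B.2 Upper bound

If $T=0$, then $t$ is bounded and any algorithm satisfies the bound. Otherwise $ct\le T\le t$.

Fix $w\in W$ and put $w^\circ=w[t^{-1/2}]$. For $\tau\le T$, the points $w$, $w^\circ$ and $\tilde w_\tau$ are within $CZ_\tau/\sqrt\tau$ of each other. Since $r_{\tilde w_\tau}(p^\tau)=0$, Lemmas 8 and 7 give
$$r_{w^\circ}(p^\tau)\le CZ_\tau^2\rho_\tau\le CZ_\tau^2\,t\rho_t/\tau.\tag{4}$$

**Step 1: the cost of phase 1.** Define the deterministic numbers
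$$d_{ie}=\min\{r_{w^\circ}(p):p_{ie}\ge1/N\},$$
and let $p^{ie}$ be a minimizing mixture. If $e$ is shown to $i$ at step $\tau\le T$, then $p^\tau_{ie}\ge1/N$, so $r_{w^\circ}(p^\tau)\ge d_{ie}$.

Suppose $d_{ie}>0$. By (4) and Markov's inequality for $Z_\tau^8$, this event has probability at most $\min\{1,(a/\tau)^4\}$, where $a=Ct\rho_t/d_{ie}$. Minkowski's inequality gives
$$\big(\mathbb E\,y_{ie}^2\big)^{1/2}\le\sum_{\tau\ge1}\min\{1,(a/\tau)^2\}\le2a.$$
Therefore $D=\frac1t\sum_{i,e}d_{ie}y_{ie}$ satisfies $(\mathbb ED^2)^{1/2}\le C\rho_t$.

**Step 2: the constrained solution.** Let $\lambda_{ie}=2Ny_{ie}/(w_{\min}t)$. These numbers sum to $2NT/(w_{\min}t)\le1$. With $p^\circ$ optimal for $w^\circ$, the mixture
$$p'=\sum_{i,e}\lambda_{ie}p^{ie}+\Big(1-\sum_{i,e}\lambda_{ie}\Big)p^\circ$$
has $p'_{ie}\ge\lambda_{ie}/N$, so it is feasible in phase 2. By convexity, $r_{w^\circ}(p')\le CD$.

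Lemma 8, applied from $w^\circ$ to $\tilde w_T$, gives
$$r_{\tilde w_T}(\bar p)\le r_{\tilde w_T}(p')\le CZ_T^2(D+\rho_t).$$
Applying it again from $\tilde w_T$ to $w$, with $\rho_T\le C\rho_t$, gives $r_w(\bar p)\le CZ_T^4(D+\rho_t)$. By Cauchy-Schwarz, $\mathbb E\,r_w(\bar p)\le C\rho_t$.

**Step 3: realizing the mixture.** With probability at least $1-C/t$, every user has $c_i^{(t)}\ge w_{\min}t/2$. On this event, the constraints of phase 2 give $y_{ie}\le c_i^{(t)}\bar p_{ie}$.

The quantities maximized in phase 3 sum to one over $e$. Hence $e$ is shown only when its previous count is below $c_i^{(\tau)}\bar p_{ie}$, and its final count is at most $c_i^{(t)}\bar p_{ie}+1$. The final counts of user $i$ sum to $c_i^{(t)}$, so their frequencies are within $2N/c_i^{(t)}$ of $\bar p_i$ in $\ell_1$ norm.

Since $f$ is bounded and Lipschitz, $R^{(t)}(w)\le\mathbb E\,r_w(\bar p)+C/t\le C\rho_t$. ∎

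## C Proof of Theorem 2

Choose $d>0$ such that $W$ contains the ball of radius $2d$ around each point of $W_0$. Fix $w\in W_0$ and a maximizer $\pi^*$ of $f_w$. Define
$$\phi(w',\pi)=f_{w'}(\pi^*)-f_{w'}(\pi).$$
This function is bounded and Lipschitz, its gradient is $2L$-Lipschitz, and $\phi(w,\pi)=r_w(\pi)$. Fix $\varepsilon\in(0,\frac14]$. The constants below do not depend on $\varepsilon$.

**Lemma 9.** *If $w+u\in W$, then for all $\pi\in\Pi$,*
$$r_w(\pi)-\phi(w+u,\pi)\le\varepsilon\,r_w(\pi)+\frac C\varepsilon\,\bar\omega(\|u\|).$$

*Proof.* If $\|u\|>\varepsilon d$, the left side is at most $C\|u\|\le C\|u\|^2/(\varepsilon d)$.

Otherwise, let $u'=u/\varepsilon$, so that $w\pm u'\in W$. We apply (3) to $\pi^*$, using $r_w(\pi^*)=0$ and $r_{w-u'}(\pi^*)\ge0$, and then Lemma 7:
$$\phi(w+u',\pi)\ge-r_{w+u'}(\pi^*)\ge-C\bar\omega(\|u'\|)\ge-C\varepsilon^{-2}\bar\omega(\|u\|).$$
Smoothness along the segment from $w$ to $w+u'$ gives
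$$\phi(w+u,\pi)\ge(1-\varepsilon)\phi(w,\pi)+\varepsilon\phi(w+u',\pi)-L\varepsilon\|u'\|^2.$$
The two displays imply the claim. ∎

Let $r_\tau=r_w(\pi^{(\tau)})$ and $\Psi_\tau=\phi(\mathrm{proj}_W\hat w^{(\tau)},\pi^{(\tau)})$. Projection does not increase the distance to $w$, so Lemma 9 gives
$$r_\tau-\Psi_\tau\le\varepsilon r_\tau+\frac C\varepsilon\bar\omega(\|u_\tau\|).\tag{5}$$

**Step 1: one update.** Suppose that $\tau\ge2/d$ and $\|u_\tau\|\le d$. Then $\hat w^{(\tau)}$ and $\hat w^{(\tau+1)}$ lie in $W$, and both $\hat w$ and $\pi$ move by at most $C/\tau$. Define the gap of user $i$ by
$$\gamma_i=\max_{e\in\mathcal E}\big\langle\nabla_{\pi_i}f_{\hat w^{(\tau)}}(\pi^{(\tau)}),\,e-\pi_i^{(\tau)}\big\rangle\ge0.$$
By concavity, $\sum_i\gamma_i\ge\Psi_\tau^+$, where $\Psi_\tau^+=\max(\Psi_\tau,0)$.

Let $\mathbb E_\tau$ denote expectation given the first $\tau$ steps. The conditional mean of the increment of $\hat w$ is $-u_\tau/(\tau+1)$. With probability $w_i$, row $i$ moves by $(e-\pi_i^{(\tau)})/(c_i^{(\tau)}+1)$, where $e$ attains $\gamma_i$. Smoothness gives
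$$(\tau+1)\big(\mathbb E_\tau\Psi_{\tau+1}-\Psi_\tau\big)\le-\big\langle\nabla_w\phi(\hat w^{(\tau)},\pi^{(\tau)}),u_\tau\big\rangle-\sum_i\frac{(\tau+1)w_i}{c_i^{(\tau)}+1}\gamma_i+\frac C\tau.\tag{6}$$
Errors of $O(1/\tau)$ in the scores only change the last constant. By smoothness again, the first term on the right is at most $r_\tau-\Psi_\tau+L\|u_\tau\|^2$.

**Step 2: step sizes.** Let $s=(\|u_\tau\|+1/\tau)/w_{\min}$. Each coefficient of $\gamma_i$ in the sum is at least $1/(1+s)$. Since the gaps are non-negative,
$$\Psi_\tau-\sum_i\frac{(\tau+1)w_i}{c_i^{(\tau)}+1}\gamma_i\le s\Psi_\tau^+\le s\big(r_\tau+C\|u_\tau\|\big)\le\varepsilon r_\tau+\frac{Cs^2}\varepsilon.$$
The last inequality uses $s\le\varepsilon+s^2/\varepsilon$ and $r_\tau\le C$. Together with (5) and (6), this yields
$$(\tau+1)\mathbb E_\tau\Psi_{\tau+1}\le\tau\Psi_\tau+2\varepsilon r_\tau+\frac C\varepsilon\Big(\bar\omega(\|u_\tau\|)+\frac1\tau\Big).$$

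**Step 3: the recursion.** In the cases excluded from Step 1, we use $(\tau+1)\Psi_{\tau+1}-\tau\Psi_\tau\le C\tau$. This contributes at most $C/\tau$ in expectation, because either $\tau<2/d$ or the event has probability $\mathbb P(\|u_\tau\|>d)\le C/\tau^2$.

Write $\bar\Psi_\tau=\mathbb E\Psi_\tau$ and $R^{(\tau)}=R^{(\tau)}(w)$. Taking expectations in Step 2 and in (5), and using Lemma 7,
$$(\tau+1)\bar\Psi_{\tau+1}\le\tau\bar\Psi_\tau+2\varepsilon R^{(\tau)}+\frac{C\rho_\tau}\varepsilon,\qquad R^{(\tau)}\le2\bar\Psi_\tau+\frac{C\rho_\tau}\varepsilon.$$
Hence
$$(\tau+1)\bar\Psi_{\tau+1}\le\Big(1+\frac{4\varepsilon}\tau\Big)\tau\bar\Psi_\tau+\frac{C\rho_\tau}\varepsilon.$$
We have $\bar\Psi_1\le C\rho_1$ and $\prod_{j=\tau+1}^{t}(1+4\varepsilon/j)\le(t/\tau)^{4\varepsilon}$. Iterating, and using that $\rho_\tau$ is non-increasing, we obtain
$$R^{(t)}\le\frac C{\varepsilon t}\sum_{\tau=1}^t\Big(\frac t\tau\Big)^{4\varepsilon}\rho_\tau.$$

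For the first claim, take $4\varepsilon=1/\ln(et)$ and use $\rho_\tau\le4t\rho_t/\tau$. For the second, take $4\varepsilon=(1-a/2)/2$ and use $\rho_\tau\le C\tau^{-a/2}$. ∎

## D Proofs for Section 4

### D.1 Proof of Proposition 3

Use the variables $y_i=w_i\pi_i$, so that $v=\sum_iy_i$. The constraints $y_i\in w_i\,\mathrm{conv}(\mathcal E)$ define a convex set of pairs $(w,y)$.

**Two-sided fairness.** The term $w_i\psi_{\alpha_1}(\langle\mu_i,y_i\rangle/w_i)$ is the perspective of a concave function. The objective is therefore jointly concave in $(w,y)$, and $V$ is concave.

**Quality-weighted exposure.** If $\mu=0$, the objective is constant. Otherwise $q_{\rm avg}\ge c$ on $W$. The objective is a linear function of $y$ minus $\beta J(z)$, where
$$J(z)=\sqrt{\eta+\|z\|^2/m},\qquad z=q_{\rm avg}(w)v-\|b\|_1q(w).$$
The function $J$ is Lipschitz, and strongly convex on bounded sets.

Let $y^\pm$ be optimal for $w\pm u$, with exposures $\bar v\pm\dot v$ and arguments $z^\pm$. Their midpoint is feasible for $w$. Call its argument $\bar z$, and let $\dot z=(z^+-z^-)/2$. Since $q$ and $q_{\rm avg}$ are linear,
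$$\frac{z^++z^-}2=\bar z+q_{\rm avg}(u)\dot v,\qquad\dot z=q_{\rm avg}(w)\dot v+q_{\rm avg}(u)\bar v-\|b\|_1q(u).$$
The second identity gives $\|\dot v\|\le C(\|\dot z\|+\|u\|)$. The first, with strong convexity, then gives
$$J(z^+)+J(z^-)-2J(\bar z)\ge c\|\dot z\|^2-C\|u\|\big(\|\dot z\|+\|u\|\big)\ge-C\|u\|^2.$$
The linear parts cancel, so $\Delta_uV(w)\le C\|u\|^2$. ∎

### D.2 Proof of Proposition 4 and Corollary 5

Let $\theta=w_1-\frac12$, $d=\pi_{11}-\pi_{21}$ and $s=\pi_{11}+\pi_{21}-1$. The feasible set is $|s|+|d|\le1$, and
$$f_w(\pi)=\tfrac12+\theta s+\varphi(d),\qquad\varphi(d)=\frac d2-\beta\sqrt{\eta+\frac{d^2}2}.$$
The function $\varphi$ is strongly concave on $[-1,1]$, and its maximizer $d^*$ on this interval is positive. We have $d^*<1$ exactly when $\varphi'(1)<0$, that is, when $\beta^2>\eta+\frac12$.

Replacing $d$ by $|d|$ never decreases the objective, so
$$V(w)=\tfrac12+\Gamma(|\theta|),\qquad\Gamma(x)=\max_{0\le d\le1}\big[x(1-d)+\varphi(d)\big].$$
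By strong concavity, $\Gamma$ has a Lipschitz derivative, with $\Gamma'(0)=1-d^*$. Hence $V-(1-d^*)|\theta|$ has a Lipschitz derivative in $\theta$, including at $0$. For small $\delta$, this gives
$$\omega(\delta)=\sqrt2(1-d^*)\delta+O(\delta^2),$$
which proves parts 1 and 2.

In part 3, the added penalty is $|s|^\kappa$. Maximizing separately in $d$ and $s$ gives $d=d^*$ and $|s|=(|\theta|/\kappa)^{1/(\kappa-1)}$. This point is feasible when $\theta_0\le\kappa(1-d^*)^{\kappa-1}$. Then $V$ is a constant plus a positive multiple of $|\theta|^a$, with $a=\kappa/(\kappa-1)\in(1,2)$. Its derivative is $(a-1)$-Hölder, so $\omega(\delta)\le C\delta^a$. The second difference at $\theta=0$ gives the matching lower bound for small $\delta$.

Corollary 5 follows from Theorems 1 and 2. The lower bounds for OFFR come from Theorem 1 applied to an interval around $(\frac12,\frac12)$ contained in $W_0$. ∎

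## E Proof of Theorem 6

### E.1 Preliminary remarks

We drop the index $j$ when discussing one term of (2). We use the following standard properties of the Moreau envelope of a finite convex function [14]. The function $h$ is convex, and its gradient is $\epsilon^{-2}$-Lipschitz. If $\tilde z$ is the minimizer defining $h(z)$, then
$$\nabla h(z)=(z-\tilde z)/\epsilon^2\in\partial H(\tilde z).$$
For every $g\in\partial H(z)$, we have $\|\nabla h(z)\|\le\|g\|$ and $H(z)-\epsilon^2\|g\|^2/2\le h(z)\le H(z)$.

On $\mathcal Z$, the subgradients of $H$ have norm at most 5. So, on $\mathcal Z$,
$$\|\nabla h\|\le5,\qquad\|z-\tilde z\|\le5\epsilon^2,\qquad H-13\epsilon^2\le h\le H.\tag{7}$$

**Smoothness.** As functions of $(w_1,z)$ with $z$ bounded, the terms of (2) have gradients of size $O(\epsilon_j)$, with Lipschitz constants bounded uniformly in $j$. Their supports are disjoint, so their sum has a Lipschitz gradient. Since $z$ is bilinear in $(w,\pi)$, the same holds for $f$ on $W\times\Pi$. Concavity in $\pi$ follows from $\chi\ge0$.

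**Optimal value.** Averaging the three pieces of $H$ with weights $(\frac12,\frac13,\frac16)$, $(0,\frac23,\frac13)$ and $(0,\frac13,\frac23)$ gives
$$H(z)\ge\max\{\alpha x^2,\ p,\ q\},\qquad\text{where }\alpha=1+\frac1{6A}.\tag{8}$$
Moreover, $H(z)=\alpha x^2$ at $p=(1-\frac1{6A})x^2$ and $q=(1-\frac1{2A})x^2$. In particular, $h\ge0$ and $h(0)=0$. Maximizing separately over $\tilde z$ and $z-\tilde z$,
$$\max_{z\in\mathbb R^3}\big[\vartheta x-h(z)\big]=\Big(\frac1{4\alpha}+\frac{\epsilon^2}2\Big)\vartheta^2.$$
One maximizer has $x=\vartheta/(2\alpha)+\epsilon^2\vartheta$ and $0\le p,q\le\vartheta^2/4$. It lies in $\mathcal Z$ when $|\vartheta|\le\frac12$. Thus
$$V(w)=\sum_{j\ge5}\Big(\frac1{4\alpha_j}+\frac{\epsilon_j^2}2\Big)\epsilon_j^2\,\chi(\vartheta_j)\,\vartheta_j^2.$$
The supports are again disjoint, so $V$ has a Lipschitz derivative and $\rho_t\le C/t$. Theorems 1 and 2 give both upper bounds in Theorem 6.

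### E.2 The trajectory of OFFR

Let $t$ be large, $j=\lfloor\frac14\log_2t\rfloor$ and $w_1=\theta_j$. Write $\epsilon=\epsilon_j$ and $A=A_j=c_0j$, so that $\epsilon^{-4}\le t<16\epsilon^{-4}$. From now on, subscripts on $\vartheta$ denote time. Define
$$S_\tau=c_1^{(\tau)}-\tau w_1,\qquad\xi_\tau=\frac{S_\tau}{\sqrt\tau},\qquad s_\tau=\frac1{\epsilon\sqrt\tau},\qquad\vartheta_\tau=\frac{\hat w_1^{(\tau)}-w_1}\epsilon=\xi_\tau s_\tau.$$

Let $z_\tau=(x_\tau,p_\tau,q_\tau)$ be computed from $\hat w^{(\tau)}$ and $\pi^{(\tau)}$. It is the average of the vertices of $\mathcal Z$ shown so far. The quantities
$$P_\tau=p_\tau/s_\tau^2,\qquad Q_\tau=q_\tau/s_\tau^2$$
are $\epsilon^2$ times the numbers of displays of items 3 and 4. They are non-decreasing.

When $|\vartheta_\tau|<\frac12$, rule (1) selects a vertex $e$ of $\mathcal Z$ minimizing $\langle g_\tau,e\rangle$, where $g_\tau=\nabla h(z_\tau)-(\vartheta_\tau,0,0)$. The minimum equals $-\gamma_\tau$, with
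$$\gamma_\tau=\max\{|g_{\tau,1}|,\ -g_{\tau,2},\ -g_{\tau,3}\}\ge0.$$

Set $\tau_0=\epsilon^{-3}$, $\tau_1=\epsilon^{-7/2}$ and $\delta=\epsilon^{1/4}$. The *window* of $\tau$ is $[\tau,(1+\delta)\tau]$. We have $2\tau_1\le t$. On $[\tau_0,2\tau_1]$, we also have $s_\tau\le\epsilon^{1/2}$ and $\epsilon^2/s_\tau^2\le2\epsilon^{1/2}$.

We write $\nu$ for any quantity bounded in absolute value by $C\epsilon^c$, uniformly over the times and outcomes considered. Since $A=O(\ln(1/\epsilon))$, multiplying $\nu$ by a fixed power of $A$ gives another such quantity.

Let $\mathcal G$ be the event on which:

- $|\xi_\tau|\le A$ for all $\tau\in[\tau_0,2\tau_1]$;
- $|S_l-S_\tau|\le A\sqrt{\delta\tau}$ for all $\tau\in[\tau_0,\tau_1]$ and all $l$ in the window of $\tau$.

By Hoeffding's inequality and a union bound, $\mathbb P(\mathcal G^c)\le C\epsilon^{-7}e^{-2A^2}$, which tends to zero. On $\mathcal G$, we have $|\vartheta_\tau|<\frac12$ throughout $[\tau_0,2\tau_1]$. Within each of these windows,
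$$\xi_l-\xi_\tau=\nu,\qquad\vartheta_l-\vartheta_\tau=\nu s_\tau.\tag{9}$$

**Lemma 10.** *Suppose that $\mathcal G$ holds and $P_t,Q_t<A^2/64$. Then the window of each $\tau\in[3\tau_0,\tau_1]$ contains a time $\tau'$ such that:*

1. *$P_{\tau'}\ge\xi_\tau^2/32+\nu$;*
2. *$P_{\tau'}-Q_{\tau'}\ge\frac1{3A}\min\{P_{\tau'},\,A^2\xi_\tau^2/4\}+\nu$;*
3. *if $|S_\tau|\le1$, then $P_{\tau'}-Q_{\tau'}=\nu$.*

*Proof.* **Step 1: a bound on $x$.** Suppose that $l\in[\tau_0,2\tau_1]$ and $|x_l|\ge As_l$. By (7), the point $\tilde z=(\tilde x,\tilde p,\tilde q)$ associated with $z_l$ satisfies
$$|\tilde x|\ge As_l/2,\qquad|\tilde p|,|\tilde q|\le A^2s_l^2/32,$$
and $\tilde x$ has the sign of $x_l$. Only the first piece of $H$ is active at $\tilde z$. Hence $g_l=(4\tilde x-\vartheta_l,-1,0)$, whose first entry has the sign of $x_l$.

OFFR therefore either decreases the integer $l|x_l|$ by one, or shows item 3 and leaves this integer unchanged. Item 3 is shown at most $A^2/\epsilon^2\le\tau_0$ times in total. Since $\tau_0|x_{\tau_0}|\le\tau_0$, the integer $l|x_l|$ falls below the increasing threshold $Als_l$ by time $3\tau_0$. Afterwards it never exceeds the threshold by more than one. On $[3\tau_0,2\tau_1]$, we conclude that
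$$|x_l|\le2As_l,\qquad0\le h(z_l)\le CA^2s_l^2.\tag{10}$$

**Step 2: a time with a small gap.** Let $G(z)=h(z)-\vartheta_\tau x$. Convexity and $G(0)=0$ give $\langle\nabla G(z),z\rangle\ge G(z)$. The update is $z_{l+1}=z_l+(e-z_l)/(l+1)$, with $\|e-z_l\|\le2$. For $l$ in the window of $\tau$, smoothness gives
$$(l+1)G(z_{l+1})\le lG(z_l)-\gamma_l+|\vartheta_l-\vartheta_\tau|+2s_\tau^2.$$
Sum over $\tau\le l<\tau+\lfloor\delta\tau\rfloor$. By (10), the two end terms are at most $CA^2\tau s_\tau^2$ in absolute value. With (9), some time $\tau'$ in the window satisfies
$$\gamma_{\tau'}\le CA^2s_\tau^2/\delta+\nu s_\tau=\nu s_{\tau'},$$
where we used $s_\tau/\delta\le\epsilon^{1/4}$.

**Step 3: the active pieces.** Let $\tilde z$ now be associated with $z_{\tau'}$. There are convex weights $\lambda_1,\lambda_2,\lambda_3$, supported on the pieces active at $\tilde z$, such that
$$\nabla h(z_{\tau'})=\lambda_1(4\tilde x,-1,0)+\lambda_2(0,2,-1)+\lambda_3(2\tilde x/A,-1,2).$$
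The last two coordinates give $3\lambda_2-1\ge-\gamma_{\tau'}$ and $2\lambda_3-\lambda_2\ge-\gamma_{\tau'}$. For large $t$, this forces $\lambda_2,\lambda_3\ge1/8$. The second and third pieces are thus equal, and at least as large as the first:
$$\tilde p-\tilde q=\frac{\tilde x^2}{3A},\qquad\tilde p\ge\Big(1-\frac1{6A}\Big)\tilde x^2.\tag{11}$$
The inequality is an equality if $\lambda_1>0$.

Put $X=|\tilde x|/s_{\tau'}$. By (7), (9), (11) and $|g_{\tau',1}|\le\gamma_{\tau'}$,
$$P_{\tau'}-Q_{\tau'}=\frac{X^2}{3A}+\nu,\qquad P_{\tau'}\ge\frac{X^2}2+\nu,\qquad\Big(4\lambda_1+\frac{2\lambda_3}A\Big)X=|\xi_\tau|+\nu.$$
The coefficient of $X$ lies in $[\frac1{4A},4]$. Its upper bound gives claim 1, and its lower bound gives claim 3.

If $\lambda_1>0$, equality in (11) gives $X^2\ge P_{\tau'}+\nu$. If $\lambda_1=0$, the coefficient is at most $2/A$, so $X\ge A|\xi_\tau|/2+\nu$. Claim 2 follows in both cases. ∎

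### E.3 Counting excursions

Define levels $M_i=2^{-10}(1+\frac1{4A})^i$, and let $K$ be the first index with $M_K\ge A^2/64$. Set
$$\zeta_0=\frac14,\qquad\zeta_i=\frac{2\sqrt{M_{i-1}}}A\quad(1\le i\le K).$$
Then $\frac1{16A}\le\zeta_i\le\frac14$. Summing the geometric series gives $\sum_{i=0}^K\zeta_i\le CA$, with an absolute constant.

We define alternating stopping times:

- $D_0$ is the first $\tau\ge3\tau_0$ with $|S_\tau|\le1$;
- $U_i$ is the first $\tau>D_i$ with $|\xi_\tau|\ge\zeta_i$;
- $D_{i+1}$ is the first $\tau>U_i$ with $|S_\tau|\le1$.

**Lemma 11.** *There is an absolute constant $C_1$, independent of $c_0$, such that $\mathbb E\ln\big(U_K/(3\tau_0)\big)\le C_1A$ for large $t$.*

*Proof.* The walk $S$ has centered steps of size at most one, with variance $\sigma^2\in[\frac3{16},\frac14]$.

*Returns.* Start at time $l$ with $|S_l|=y$, and let $D\ge l$ be the first time with $|S_D|\le1$. If $y\le1$, then $D=l$. Otherwise, change sign if needed so that $S_l=y$.

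For $\ell>y$, stop the walk when it leaves $(1,\ell)$. The stopped walk stays in $[0,\ell+1]$. Optional stopping for $S_\tau$ shows that it exits at the top with probability at most $y/\ell$. Optional stopping for $S_\tau^2-\sigma^2\tau$ bounds its mean duration by $(\ell+1)y/\sigma^2$. Hence
$$\mathbb P(D-l>\ell^2)\le12y/\ell,$$
and this bound is trivial for $0<\ell\le y$. It follows that
$$\mathbb E\ln\frac Dl=\int_0^\infty\frac{\mathbb P(D-l>lr)}{1+r}\,dr\le\frac{12y}{\sqrt l}\int_0^\infty\frac{dr}{\sqrt r(1+r)}\le\frac{38y}{\sqrt l}.\tag{12}$$

*Exits.* Condition on the past up to $D_i$. For large $t$, we have $\zeta_i^2D_i\ge1$. Let $B=\min(U_i,\ell)$ for an integer $\ell>D_i$. Then $|S_B|\le\zeta_i\sqrt B+1$, so
$$\sigma^2\,\mathbb E(B-D_i)\le\mathbb ES_B^2\le2\zeta_i^2\,\mathbb EB+2.$$
Since $\sigma^2-2\zeta_i^2\ge\frac1{16}$, letting $\ell\to\infty$ gives $\mathbb E(U_i-D_i)\le64\zeta_i^2D_i$. Thus $\mathbb E\ln(U_i/D_i)\le64\zeta_i^2\le16\zeta_i$.

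We also have $|S_{U_i}|\le2\zeta_i\sqrt{U_i}$. By (12) and the strong Markov property, $\mathbb E\ln(D_{i+1}/U_i)\le76\zeta_i$. Similarly, $\mathbb E\ln(D_0/(3\tau_0))\le38\,\mathbb E|\xi_{3\tau_0}|\le19$. Summing these bounds proves the lemma. ∎

### E.4 Conclusion of the proof

Fix $c_0=1/(12C_1)$. For large $t$, we have $\ln(\tau_1/(3\tau_0))\ge j/3$. Lemma 11 and Markov's inequality give $\mathbb P(U_K>\tau_1)\le\frac14$. The event $\mathcal G\cap\{U_K\le\tau_1\}$ therefore has probability at least $\frac12$ for large $t$. We claim that on this event
$$\max(P_t,Q_t)\ge A^2/64.\tag{13}$$

Suppose not, and let $D_i'$ and $U_i'$ be the times that Lemma 10 associates with $D_i$ and $U_i$. Between consecutive stopping times, $|\xi|$ changes by at least $\frac1{16A}+\nu$. By (9), each stopping time lies beyond the window of the previous one. Hence
$$U_0'<D_1'<U_1'<\dots<U_K'\le t.$$

Claim 1 of Lemma 10 gives $P_{U_0'}\ge2^{-9}+\nu\ge M_0$. Assume that $P_{U_{i-1}'}\ge M_{i-1}$. Claim 3 and monotonicity give $Q_{D_i'}\ge M_{i-1}+\nu$. Since $A^2\zeta_i^2/4=M_{i-1}$, claim 2 and monotonicity then give
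$$P_{U_i'}\ge M_{i-1}+\frac{M_{i-1}}{3A}+\nu\ge M_i.$$
The last step holds because the slack $M_{i-1}/(12A)$ is at least $2^{-10}/(12A)$, which exceeds $|\nu|$ for large $t$. By induction, $P_t\ge M_K\ge A^2/64$. This contradiction proves (13).

At the true activities, $V(w)=0$ and $r_w(\pi)=\epsilon^2h(z)$, where $z$ is computed from $w$. Both activities are at least $1/3$, so each true item exposure is at least a third of the empirical one. By (7), (8) and (13), with probability at least $\frac12$,
$$r_w(\pi^{(t)})\ge\frac{\epsilon^2\max(p_t,q_t)}3-13\epsilon^4=\frac{\max(P_t,Q_t)}{3t}-13\epsilon^4\ge\frac{A^2}{192\,t}-\frac{208}t.$$
The loss is always non-negative, and $A\ge c\ln t$. Hence $R^{(t)}(w)\ge c\ln^2t/t$ for all large $t$. ∎
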